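# The Exact Error of Entropy-Penalized Pricing Kernel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Belomestny, Ma and Härdle (2014) fit $m$ call prices with Gaussian errors of variance $\sigma^2$ by a weighted kernel density of historical prices, penalizing the weights by $\lambda$ times their entropy. They bound the squared random error of the fitted prices by a term of order $m^{-1/2}+\lambda$, up to logarithms. For strikes in a bounded interval and $\lambda\le1$, we first lower this to $\min(m^{-4/5},m^{-1}\lambda^{-1/4})$, with no condition on the price function, the historical sample or the bandwidth $h$. We then determine the error exactly. Suppose that the risk-neutral, historical and strike densities are continuous and positive, that the designs are regular, that $\lambda\to0$ and that $h=o(\lambda^{1/4}+m^{-1/5})$. Then the squared error is asymptotically equivalent to a deterministic integral of one universal function. This holds at every speed of $\lambda$, including the critical order $m^{-4/5}$. Under the same conditions the squared error is asymptotically $\frac34\sigma^2/m$ times the observed degrees of freedom.

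**Key words:** Empirical Pricing Kernel; Kullback-Leibler Divergence; Exact Asymptotics; Degrees of Freedom

**JEL classification:** C14, G12

## 1 Introduction

A pricing kernel is the ratio of the risk-neutral density to the historical density of an asset price (Aït-Sahalia and Lo, 2000). Its numerator is the second derivative of the call price in the strike (Breeden and Litzenberger, 1978), so it has to be recovered by regularization. Buchen and Kelly (1996) and Stutzer (1996) used entropy for this purpose, and Kargin (2003) studied consistency under noisy prices. Belomestny, Ma and Härdle (2014), henceforth BMH, reweight a kernel estimator of the historical density and penalize the entropy of the weights. Their Theorem 3.1 compares the estimator with its noise-free version. Under a boundedness condition and a smallness condition on the noise-free criterion, it bounds the squared distance between the two price curves by a term of order $m^{-1/2}+\lambda$, up to a power of $\log n$, where $n$ is the number of historical prices.

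Related work gives orders of magnitude. Koltchinskii (2009) bounded the random error of entropy penalization over convex hulls. King-Roskamp et al. (2026) proved the rate $n^{-1/2}$ for the error caused by an empirical prior, with the penalty and the data held fixed. The order $m^{-4/5}$ is known for total variation penalties (Mammen and van de Geer, 1997) and for convex regression (Guntuboyina and Sen, 2015; Bellec, 2018). Exact asymptotics are known for neighbouring problems. Silverman (1984) found the equivalent kernel of the cubic smoothing spline, for which the ratio of variance to degrees of freedom is $3/4$. Groeneboom et al. (2001) found the pointwise limit law of convex regression. Groeneboom (2011) linked the squared error to the number of vertices in the limit problem of monotone estimation.

In this paper we determine the error of the BMH estimator, including its constant, for every sequence $\lambda\to0$, provided that the densities and designs are regular and the bandwidth is small. When $\lambda$ is of order $m^{-4/5}$, the whole entropy function enters the limit, and not only its quadratic part. We show that the ratio $3/4$ nevertheless holds throughout, so the error can be read off from the data once $\sigma$ is known. To our knowledge both results are new for entropy penalization. The proof adapts the block and cut-off method of stochastic homogenization (Dal Maso and Modica, 1986), and the ratio comes from a dilation argument of the kind used for virial identities.

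Section 2 defines the estimator and the limit problem. Section 3 contains a finite-sample bound, obtained by standard methods, and the exact asymptotics, which are the main contribution. Section 4 supplies three lemmas, and Section 5 concludes.

## 2 Problem formulation

Let $X_1,\dots,X_n$ be historical prices and let $Z_1,\dots,Z_m$ be strikes, rescaled to lie in $[0,1]$. Both samples are held fixed. We observe

$$Y_i=f(Z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,m,\tag{2.1}$$

with independent $\mathrm N(0,1)$ errors $\varepsilon_i$. Write $\langle u,v\rangle_m=m^{-1}\sum_iu(Z_i)v(Z_i)$ and $\|u\|_m^2=\langle u,u\rangle_m$, and likewise for vectors. The call price of a measure or density $\mu$ is $(A\mu)(z)=\int(x-z)_+\,\mu(dx)$.

Let $K$ be a positive symmetric probability density with finite variance, such as the two-sided exponential or the Gaussian density, and put $K_h=h^{-1}K(\cdot/h)$. For weights $w_j\ge0$ with $n^{-1}\sum_jw_j=1$ define

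$$\mu_w=\frac1n\sum_jw_j\delta_{X_j},\qquad q_w=K_h*\mu_w,\qquad \mathrm{Ent}(w)=\frac1n\sum_j\phi(w_j),$$

where $\phi(w)=w\log w-w+1\ge0$. Thus $\mathrm{Ent}(w)=n^{-1}\sum_jw_j\log w_j$ and $Aq_w=K_h*A\mu_w$. For $\lambda>0$ let $\bar w$ and $\tilde w$ minimize, respectively,

$$\mathcal Q(w)=\|f-Aq_w\|_m^2+\lambda\,\mathrm{Ent}(w),\qquad\tilde{\mathcal Q}(w)=\|Y-Aq_w\|_m^2+\lambda\,\mathrm{Ent}(w).$$

Formula (2.6) of BMH prints the entropy with a minus sign. We use the sign required by their (2.2), which makes it a Kullback-Leibler penalty. Put

$$\bar\mu=\mu_{\bar w},\qquad\bar q=q_{\bar w},\qquad\tilde q=q_{\tilde w},\qquad\Delta=\tilde q-\bar q .$$

The empirical pricing kernel is $\tilde q$ divided by the kernel estimator with equal weights. The theorem of BMH concerns $\|A\Delta\|_m^2$.

Both minimizers are unique, and they are strictly positive because $\phi'(0+)=-\infty$. Let $D(w)=n^{-1}\sum_j\bar w_j\phi(w_j/\bar w_j)$. The first order condition at $\bar w$ gives

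$$\tilde{\mathcal Q}(\bar w)-\tilde{\mathcal Q}(w)=2\sigma\langle\varepsilon,A(q_w-\bar q)\rangle_m-\|A(q_w-\bar q)\|_m^2-\lambda D(w).\tag{2.2}$$

By Pinsker's inequality and the data processing inequality,

$$\tfrac12\|q_w-\bar q\|_1^2\le\mathrm{KL}(q_w\|\bar q)\le D(w).\tag{2.3}$$

Let $A_j\in\mathbb R^m$ be the prices of $K_h(\cdot-X_j)$ at the strikes, and let $\Pi(Y)=n^{-1}\sum_j\tilde w_jA_j$ be the fitted vector. The first order condition at $\tilde w$ reads $\tilde w_j\propto\exp\{2A_j^\top(Y-\Pi(Y))/(\lambda m)\}$. Let $\Sigma$ be the covariance matrix of the $A_j$ under the probabilities $\tilde w_j/n$. Implicit differentiation gives

$$\nabla\Pi(Y)=\Sigma\left(\Sigma+\tfrac12\lambda mI\right)^{-1}.\tag{2.4}$$

This matrix is symmetric with spectrum in $[0,1)$, so $\Pi$ is 1-Lipschitz. Its trace $\widehat{\mathrm{df}}$ is the observed number of degrees of freedom in the sense of Stein (1981) and Meyer and Woodroofe (2000).

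### 2.1 The limit problem

Let $W$ be a Brownian motion. For $\alpha\ge0$ define

$$F(\alpha)=\lim_{L\to\infty}\frac1L\,\mathrm E\sup_v\left\{2\int_0^Lv\,dW-\int_0^Lv^2-\alpha\int_0^L\phi(1+v'')\right\},\tag{2.5}$$

where $v$ ranges over the functions in $C_c^\infty(0,L)$ with $v''>-1$. The expectation is nonnegative, and concatenating test functions shows that it is superadditive in $L$. Hence the limit exists in $[0,\infty]$ and equals the supremum over $L$.

## 3 Main results

Throughout,

$$\tau=\sigma/\sqrt m,\qquad k=\left\lceil(\lambda+\tau^{8/5})^{-1/4}\right\rceil .$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, in the setting of Section 2, for all $f$, all designs and all $h,\lambda,U>0$,*

$$\mathrm E\|A\Delta\|_m^2\le C\tau^2k,\qquad P\left\{\big|\,\|A\Delta\|_m-\mathrm E\|A\Delta\|_m\big|>\tau\sqrt{2U}\right\}\le2e^{-U}.\tag{3.1}$$

*In particular, with probability at least $1-2e^{-U}$ and a larger absolute constant,*

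$$\|A\Delta\|_m^2\le C\frac{\sigma^2}m\left[1+U+\min\{(m/\sigma^2)^{1/5},\lambda^{-1/4}\}\right].$$

PROOF. Put $x=\|A\Delta\|_m$, $y=\|\Delta\|_1\le2$ and $T=\sigma\langle\varepsilon,A\Delta\rangle_m$. The expression (2.2) is nonnegative at $\tilde w$, so (2.3) gives $x^2+\lambda y^2/2\le2T$. Since $(A\Delta)''=\Delta$, Lemma 4.1 gives

$$T\le\tau\zeta\,x^{3/4}(x+y)^{1/4}\le\tau\sqrt k\,\zeta\,(2x+k^{-2}y).$$

If $\lambda\ge\tau^{8/5}$, then $k^{-2}y\le\sqrt{2\lambda}\,y\le2\sqrt{2T}$. Otherwise $k^{-5/2}\le2\tau$, and $k^{-2}y\le4\tau\sqrt k$. In both cases $T\le C\tau\sqrt k\,\zeta(\sqrt T+\tau\sqrt k)$, whence

$$\|A\Delta\|_m^2\le2T\le C(1+\zeta^2)\tau^2k.\tag{3.2}$$

This proves the first bound. The second is Gaussian concentration, because $\|A\Delta\|_m$ is a $\tau$-Lipschitz function of $\varepsilon$. $\square$

**Remark.** With $k=\lceil\tau^{-2/5}\rceil$, the bounds (3.1) hold for every proper, lower semicontinuous, convex penalty on the weights. This includes the logarithmic penalty in the numerical work of BMH. Indeed, $\Pi$ is then a proximal map, so it is 1-Lipschitz and $x^2\le T$, and the second case of the proof applies.

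Now let $m\to\infty$ with $\sigma$ fixed, and let $n,h,\lambda$ and the designs depend on $m$. We say that a sample *follows* a density on a set $S$ if its empirical measure and the density give masses differing by $o(1/k)$, uniformly, to the intervals in $S$ of length at most $1/k$. We assume:

- **(B1)** $f=Aq_0$. The probability densities $q_0$ and $p$ are continuous and positive on an open interval $\mathcal I\supset[0,1]$ and vanish outside it, and $q_0$ has a finite first moment.
- **(B2)** The $Z_i$ follow a continuous positive density $g$ on $[0,1]$. The $X_j$ follow $p$ on every compact subinterval of $\mathcal I$.
- **(B3)** $\lambda\to0$ and $kh\to0$.

Log-normal densities satisfy (B1) when the strike range is a compact subinterval of $(0,\infty)$. For i.i.d. designs, Bernstein's inequality shows that (B2) holds almost surely if $n/(k\log m)\to\infty$. The bandwidth in condition (A3) of BMH is $o(n^{-1/4})$, so it satisfies $kh\to0$ when $n\ge m^{4/5}$.

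**Theorem 3.2.** *(a) The function $F$ is finite, positive, continuous and convex on $[0,\infty)$. On $(0,\infty)$ it is continuously differentiable with $F'<0$. The function*

$$\Psi(\alpha)=\tfrac35\{F(\alpha)-\alpha F'(\alpha)\},\qquad\Psi(0)=\tfrac35F(0),$$

*is positive, continuous and nonincreasing. As $\alpha\to\infty$, $F(\alpha)\sim2^{-5/4}\alpha^{-1/4}$ and $\Psi(\alpha)\sim\frac34F(\alpha)$.*

*(b) Assume (B1)–(B3), and put*

$$\alpha_m(x)=\frac\lambda{\tau^{8/5}}\left\{\frac{q_0(x)^3}{g(x)}\right\}^{1/5},\qquad\mathcal R_m=\tau^{8/5}\int_0^1(gq_0^2)^{1/5}\,\Psi(\alpha_m)\,dx .$$

*Then $\mathcal R_m\asymp\tau^2k$ and*

$$\|A\Delta\|_m^2/\mathcal R_m\to1\quad\text{in probability and in }L^1.\tag{3.3}$$

*If $\lambda=O(m^{-4/5})$, the same holds for the total error $\|A\tilde q-f\|_m^2$.*

*(c) Under (B1)–(B3),*

$$\frac{m\,\|A\Delta\|_m^2}{\sigma^2\,\widehat{\mathrm{df}}}\xrightarrow{P}\frac34.\tag{3.4}$$

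*(d) If in addition $\liminf\lambda m^{4/5}>0$, then*

$$\mathrm{KL}(\tilde q\|\bar q)\Big/\int_0^1q_0\,|F'(\alpha_m)|\,dx\xrightarrow{P}1 .$$

By (3.3), the centre $\mathrm E\|A\Delta\|_m$ in (3.1) equals $\{1+o(1)\}\mathcal R_m^{1/2}$. The deviation bound therefore has the exact leading constant. The two extreme cases of the formula are

$$\mathcal R_m\sim\Psi(0)\Big(\frac{\sigma^2}m\Big)^{4/5}\int_0^1(gq_0^2)^{1/5}\quad(\lambda m^{4/5}\to0),$$

$$\mathcal R_m\sim\frac3{2^{13/4}}\,\frac{\sigma^2}{m\lambda^{1/4}}\int_0^1(gq_0)^{1/4}\quad(\lambda m^{4/5}\to\infty).$$

The second has the form of a smoothing spline variance. As $\Psi$ is bounded, it overstates the error by an unbounded factor when $\lambda m^{4/5}\to0$.

PROOF. Steps i–v find the limit of the optimal value of a two-parameter version of (2.2). Steps vi–viii differentiate and evaluate that limit.

**i Rescaling**

Put $a_m=\tau k^{5/2}$ and $\ell_m=\lambda k^4$, so that $a_m^{8/5}+\ell_m\to1$. It suffices to argue along subsequences on which $(a_m,\ell_m)\to(a,\ell)$. For functions on $[0,k]$ define

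$$\gamma_m=\frac km\sum_i\delta_{kZ_i},\qquad\|u\|^2=\int u^2\,d\gamma_m,\qquad N(u)=\sqrt{\frac km}\sum_i\varepsilon_iu(kZ_i).$$

Further, let

$$u_w(z)=\frac{A(q_w-\bar q)(z/k)}{\tau\sqrt k},\qquad\bar\nu=\frac kn\sum_j\bar w_j\delta_{kX_j},\qquad\bar r(z)=\bar q(z/k)=(K_{kh}*\bar\nu)(z).$$

For $s,t>0$ set

$$H_{s,t}(w)=2sN(u_w)-t\|u_w\|^2-\tau^{-2}\lambda D(w),\qquad V_m(s,t)=\max_wH_{s,t}(w).$$

By (2.2), $\tilde w$ maximizes $H_{1,1}$. The function $\tilde u=u_{\tilde w}$ satisfies $\|\tilde u\|^2=\tau^{-2}\|A\Delta\|_m^2$ and $N(\tilde u)=\tau^{-2}T$.

Let $B_m(y,r)=\ell_ma_m^{-2}r\,\phi(1+a_my/r)$ for $r>0$ and $r+a_my\ge0$. Define $B$ in the same way from $(a,\ell)$, with $B(y,r)=\ell y^2/(2r)$ if $a=0$. These functions are jointly convex and homogeneous of degree one, and $0\le B_m(y,r)\le\ell_my^2/r$. Also $B_m\to B$ uniformly on compact subsets of $\{r>0,\ r+ay>0\}$. Since $\bar r+a_mu_w''=q_w(\cdot/k)$ and $\tau^{-2}\lambda=k\ell_m/a_m^2$,

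$$\bar r+a_mu_w''\ge0,\qquad\int_0^kB_m(u_w'',\bar r)\le\tau^{-2}\lambda\,\mathrm{KL}(q_w\|\bar q).\tag{3.5}$$

Let $\mathcal D_L=\{v\in C_c^\infty(0,L):1+av''>0\}$. For $x\in[0,1]$, with $g=g(x)$ and $q=q_0(x)$, put

$$G_x(v)=2s\sqrt g\,q\int v\,dW-tgq^2\int v^2-q\int B(v'',1).$$

As in Section 2.1, $L^{-1}\mathrm E\sup_{\mathcal D_L}G_x$ converges to its supremum over $L$. Let $\Phi(s,t)$ be the integral of this limit over $x\in[0,1]$. We shall prove that $\Phi(s,t)<\infty$ and, with $w$ the maximizer of $H_{s,t}$,

$$V_m(s,t)/k\xrightarrow{P}\Phi(s,t),\qquad\tau^{-2}\lambda\{D(w)-\mathrm{KL}(q_w\|\bar q)\}=o_P(k).\tag{3.6}$$

**ii Bounds for the noise and the maximizer**

Divide $[0,k]$ into *cells* $I_c=[c,c+1)$, the last one closed, and put $J_c(u)=\|u1_{I_c}\|+\int_{I_c}|u''|$. By (B2), on each cell the distribution function of $\gamma_m$ is uniformly within $o(1)$ of that of $g(c/k)\,dz$. For large $m$, each outer third of a cell therefore contains a point where $|u|\le C\|u1_{I_c}\|$. The mean value theorem gives

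$$\sup_{I_c}(|u|+|u'|)\le CJ_c(u).\tag{3.7}$$

Lemma 4.1, applied in each cell, gives $|N(v1_{I_c})|\le C\zeta_c\|v1_{I_c}\|^{3/4}J_c(v)^{1/4}$ with independent $\zeta_c$. By Chebyshev's inequality, the event $\Omega_m=\{\sum_c\zeta_c^4\le C_0k\}$ has probability tending to one for a suitable constant $C_0$. On $\Omega_m$, Hölder's inequality shows that every $v$ vanishing outside at most $\eta k$ cells satisfies

$$\frac{|N(v)|}k\le C\eta^{1/8}\left(\frac{\|v\|^2}k\right)^{3/8}\left(\frac1k\sum_cJ_c(v)\right)^{1/4}.\tag{3.8}$$

Let $w$ maximize $H_{s,t}$, and put $x=\|u_w\|/\sqrt k$ and $y=k^{-1}\int_0^k|u_w''|$. Then $y\le\|q_w-\bar q\|_1/a_m\le2/a_m$ and $k^{-1}\sum_cJ_c(u_w)\le x+y$. From $H_{s,t}(w)\ge H_{s,t}(\bar w)=0$, (2.3) and (3.8) we get $tx^2+\ell_my^2/2\le C(x+y)$. As $a+\ell>0$, both $x$ and $y$ are bounded. Thus, on $\Omega_m$,

$$\|u_w\|^2+\sum_cJ_c(u_w)+V_m(s,t)\le Ck.\tag{3.9}$$

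**iii Sums over blocks**

For an integer $L$, a *block* is an interval $[bL,(b+1)L)$ with $0\le b<\lfloor k/L\rfloor$. Put $q_b=q_0(bL/k)$. For $v\in\mathcal D_L$ let $v^{[b]}=q_bv(\cdot-bL)$ and

$$G_{m,b}(v)=2sN(v^{[b]})-t\|v^{[b]}\|^2-q_b\int B(v'',1).$$

Let $\mathcal V\subset\mathcal D_L$ be finite and contain $0$. The variables $\max_{\mathcal V}G_{m,b}$ are independent and have bounded second moments. By (B2), the means and covariances of the Gaussian vector $(G_{m,b}(v))_{v\in\mathcal V}$ are within $o(1)$ of those of $(G_{bL/k}(v))_{v\in\mathcal V}$, uniformly in $b$. Hence

$$M_m(\mathcal V):=\frac1k\sum_b\max_{\mathcal V}G_{m,b}\xrightarrow{P}M(\mathcal V):=\frac1L\int_0^1\mathrm E\max_{\mathcal V}G_x\,dx.\tag{3.10}$$

Deleting a deterministic set of $o(k)$ blocks does not change the limit. Let $\mathcal V$ increase to a countable $C^2$-dense subset of $\mathcal D_L$, and then let $L\to\infty$. Monotone convergence and Fatou's lemma give $\sup_{L,\mathcal V}M(\mathcal V)=\Phi(s,t)$.

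**iv Lower bound for $V_m$**

Fix $L$ and $\mathcal V$. Consider the blocks all of whose cells are regular in the sense of Lemma 4.3. Only $o(k)$ blocks are left out. In each remaining block choose $v_b\in\mathcal V$ maximizing $G_{m,b}$. On that block let $\xi$ be $v_b''(\cdot-bL)$ plus the affine function that makes $\int\xi\,d\bar\nu=\int z\xi\,d\bar\nu=0$ over the block. Put $\xi=0$ elsewhere.

We have $\int v_b''=\int zv_b''=0$, and by regularity the Gram matrix of $1$ and $z-bL$ under $\bar\nu$ on the block is uniformly invertible. So the affine corrections tend to zero uniformly. For large $m$,

$$w_j=\bar w_j\{1+a_m\xi(kX_j)\}$$

is therefore an admissible weight vector. It satisfies $u_w=K_{kh}*u^\sharp$, where $u^\sharp(z)=\int(y-z)_+\xi(y)\,\bar\nu(dy)$.

By the two moment conditions, the contribution of a block to $u^\sharp$ vanishes outside that block. Inside it, regularity gives $u^\sharp=v_b^{[b]}+o(1)$. The function $u^*=\sum_bv_b^{[b]}$ is uniformly Lipschitz and $kh\to0$, so $\sup|u_w-u^*|\to0$. Moreover $\int|u_w''|\le\int|\xi|\,d\bar\nu\le Ck$.

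It follows that $\|u_w\|^2=\|u^*\|^2+o(k)$ and, by (3.8), that $N(u_w)=N(u^*)+o(k)$ on $\Omega_m$. Finally,

$$\tau^{-2}\lambda D(w)=\int B_m(\xi,1)\,d\bar\nu=\sum_bq_b\int B(v_b'',1)+o(k).$$

Thus $V_m/k\ge M(\mathcal V)-o_P(1)$ for all $L$ and $\mathcal V$. Together with (3.9), this shows that $\Phi$ is finite and that $V_m/k\ge\Phi-o_P(1)$.

**v Upper bound for $V_m$**

Work on $\Omega_m$, and let $u=u_w$ for the maximizer $w$. We approximate $u$ by a sum of test functions on blocks. Fix a small $\theta>0$ and put

$$R=\lceil\theta^{-3}\rceil,\qquad L=\lceil R/\theta\rceil,\qquad\rho=\theta^2/L.$$

In this step $C$ does not depend on $\theta$, and $o(\cdot)$ refers to $m\to\infty$ with $\theta$ fixed.

Call a cell *quiet* if $J_c(u)\le1/\theta$. Call a block *good* if all its cells are regular and their values $J_c(u)$ sum to at most $L/\theta$. By (3.9) and Lemma 4.3, for large $m$ all but $C\theta k$ cells are quiet and lie in good blocks. The *inner part* of a block is the block without its first and last cell.

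We construct a smooth cut-off $\chi$. Suppose that the inner part of a good block has at least $2R$ quiet cells. On that block, $\chi$ rises from $0$ to $1$ by one step in each of the first $R$ of these cells, and returns to $0$ by one step in each of the last $R$. Each step has height $1/R$, has a fixed smooth monotone profile, and lies in the middle third of its cell. Outside such blocks $\chi=0$. In any good block, $\chi\equiv1$ on all but at most $2R+2$ of the quiet cells. Hence $\chi\equiv1$ on all but $C\theta k$ cells.

Let $\kappa$ be a smooth probability density supported in $[-\rho,\rho]$. Put

$$u^\rho=\kappa*u,\qquad r^\rho=\kappa*\bar r,\qquad v^*=(1-\theta)\chi u^\rho .$$

The following facts hold uniformly on the inner part of a good block $b$.

- By regularity, $r^\rho=q_b+o(1)$.
- By (3.7), $|u^\rho-u|\le C\rho L/\theta=C\theta$. Also $u^\rho$ and $v^*$ are bounded in $C^3$ by a constant $C(\theta)$.
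- Since $\chi$ varies only in quiet cells, $(v^*)''=(1-\theta)\chi(u^\rho)''+\psi$ with $|\psi|\le C/(R\theta)\le C\theta^2$.

By (3.5), $r^\rho+a_m(u^\rho)''\ge0$. Therefore, for small $\theta$ and large $m$,

$$q_b+a(v^*)''\ge\theta q_b-C\theta^2-o(1)\ge\theta q_b/2.\tag{3.11}$$

*The penalty.* Convexity, $B_m(0,r)=0$ and Jensen's inequality give

$$B_m((v^*)'',r^\rho)\le(1-\theta)B_m(\chi(u^\rho)'',r^\rho)+\theta B_m(\psi/\theta,r^\rho)\le\kappa*B_m(u'',\bar r)+C\theta .$$

By (3.11) and the $C^3$ bound, the left side equals $B((v^*)'',q_b)+o(1)$. Integrating over the inner parts and using (3.5), we obtain

$$\sum_b\int_{bL}^{(b+1)L}B((v^*)'',q_b)\le\tau^{-2}\lambda\,\mathrm{KL}(q_w\|\bar q)+C\theta k+o(k).$$

*The norm.* Since $|v^*|\le|u|+C\theta$, (3.9) gives $\|v^*\|^2\le\|u\|^2+C\theta k$.

*The noise.* Write

$$u-v^*=(1-\chi)u+\chi\{u-(1-\theta)u^\rho\}.$$

By (3.7), multiplication by $\chi$ increases $J_c$ by at most a constant factor, and $J_c(u^\rho)\le C\sum_{|c'-c|\le1}J_{c'}(u)$ on inner cells. So both terms have $\sum_cJ_c\le Ck$. The first has squared norm at most $Ck$ and vanishes outside $C\theta k$ cells. The second has squared norm at most $C\theta^2k$. By (3.8), $|N(u-v^*)|\le C\theta^{1/8}k$.

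Write $v^*=\sum_bv_b^{[b]}$. The three estimates yield

$$V_m+\tau^{-2}\lambda\{D(w)-\mathrm{KL}(q_w\|\bar q)\}\le\sum_bG_{m,b}(v_b)+C\theta^{1/8}k+o(k).\tag{3.12}$$

All $v_b$ lie in the deterministic set of $v\in\mathcal D_L$ with $1+av''\ge\theta/2$ and $C^3$-norm at most a constant depending on $\theta$. This set is totally bounded in $C^2$. Choose in it a finite $C^2$-net $\mathcal V\ni0$ of mesh at most $\theta$. Take the mesh so fine that moving $v_b$ to its nearest point in $\mathcal V$ changes the last two terms of $G_{m,b}$ by at most $\theta L$. By (3.8), these moves change the sum of the noise terms by at most $C\theta k$.

The right side of (3.12) is thus at most $k\{M_m(\mathcal V)+C\theta^{1/8}+o(1)\}$. Now use (3.10) and $M(\mathcal V)\le\Phi$, and let $\theta\to0$. The difference in braces in (3.12) is nonnegative by (2.3), so step iv completes the proof of (3.6).

**vi From the value to the error**

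The function $H_{1,1}(w)+\|u_w\|^2$ is concave in $w$, so $H_{1,1}(w)\le V_m(1,1)-\|u_w-\tilde u\|^2$. For $t>0$ we also have

$$\|u-\tilde u\|^2+(t-1)\|u\|^2=t\|u-\tilde u/t\|^2+(1-1/t)\|\tilde u\|^2.$$

Consequently

$$-(t-1)\|\tilde u\|^2\le V_m(1,t)-V_m(1,1)\le-\frac{t-1}t\|\tilde u\|^2 .$$

For $t\ne1$ put $d_t=\{\Phi(1,1)-\Phi(1,t)\}/(t-1)$. By (3.6), the distance from $\|\tilde u\|^2/k$ to the interval with end points $d_t$ and $td_t$ tends to zero in probability. These intervals therefore intersect pairwise, and by (3.9) their lengths vanish as $t\to1$. Hence $\Phi(1,\cdot)$ is differentiable at $1$, and

$$\|\tilde u\|^2/k\xrightarrow{P}\Theta:=-\partial_t\Phi(1,1).\tag{3.13}$$

Next we use dilations. The substitution $v(z)=\beta^2v_1(z/\beta)$ maps $\mathcal D_L$ onto $\mathcal D_{\beta L}$. By Brownian scaling, it multiplies the three integrals in $G_x$ by $\beta^{5/2}$, $\beta^5$ and $\beta$. Dividing by the length gives

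$$\Phi(s,t)=\Phi(\beta^{3/2}s,\beta^4t).$$

In particular $\Phi(s,1)=\Phi(1,s^{-8/3})$, whose derivative at $s=1$ is $\frac83\Theta$. For $s$ on either side of $1$ we have $V_m(s,1)\ge V_m(1,1)+2(s-1)N(\tilde u)$. Letting $m\to\infty$ and then $s\to1$ identifies the limit of $N(\tilde u)/k$. The limit of the penalty then follows from the definition of $V_m(1,1)$ and (3.6):

$$\frac{N(\tilde u)}k\xrightarrow{P}\frac43\Theta,\qquad\frac{\lambda\,\mathrm{KL}(\tilde q\|\bar q)}{\tau^2k}\xrightarrow{P}\frac53\Theta-\Phi(1,1).\tag{3.14}$$

**vii Evaluation of $\Phi$ and proof of (a)**

If $a>0$, substitute $v(z)=a^{-1}\beta^2v_1(z/\beta)$ with $\beta^{5/2}=a/(t\sqrt g\,q)$. Comparison with (2.5) gives

$$\Phi(1,t)=a^{-2/5}\int_0^1(gq_0^2)^{1/5}\,t^{-3/5}F\big(t^{3/5}\ell a^{-8/5}(q_0^3/g)^{1/5}\big)\,dx.\tag{3.15}$$

If $a=0$, then $\ell=1$ and $G_x$ is quadratic. Let $\nu_j$ be the eigenvalues of $\int(v'')^2$ relative to $\int v^2$ on the Sobolev space $H_0^2(0,L)$. Diagonalization gives $\mathrm E\sup G_x=\sum_j\{t+\nu_j/(2gq)\}^{-1}$ for $s=1$. The space $H_0^2$ has codimension two in $H^2\cap H_0^1$, where the eigenvalues are $(\pi j/L)^4$. Thus $(\pi j/L)^4\le\nu_j\le(\pi(j+2)/L)^4$. Since $\int_0^\infty(1+y^4)^{-1}dy=\pi/(2\sqrt2)$,

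$$\Phi(1,t)=2^{-5/4}\,t^{-3/4}\int_0^1(gq_0)^{1/4}\,dx.\tag{3.16}$$

To study $F$, consider the test model with $g=1$, $q_0=p=1/2$ on $(-1/2,3/2)$, equispaced designs, $n=m$ and $h=1/m$. It satisfies (B1)–(B3) for every sequence $\lambda\to0$, and $\ell a^{-8/5}=\lim\lambda\tau^{-8/5}$ can be any number in $[0,\infty)$. By (3.15) and step vi, $F$ is finite on $[0,\infty)$ and differentiable on $(0,\infty)$.

By its definition, $F$ is a supremum of continuous, convex, nonincreasing functions. It is therefore convex, nonincreasing and continuous, also at $0$, and $F'$ is continuous. Small multiples of one test function show that $F>0$. Convexity gives $0\le-\alpha F'(\alpha)\le F(0)-F(\alpha)$, so $\Psi$ is positive and continuous. It is nonincreasing because $F(\alpha)-\alpha F'(\alpha)$ is the intercept of the tangent at $\alpha$.

In the test model with $\lambda=\Lambda\tau^{8/5}$ and $\Lambda$ fixed, (3.6) and (3.15) give

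$$\tau^{2/5}V_m(1,1)\xrightarrow{P}2^{-2/5}F(2^{-3/5}\Lambda).$$

Given $\Lambda_j\to\infty$, choose increasing $m_j$ so large that $\lambda\le1/j$ and the ratio of the two sides is within $1/j$ of one with probability at least $1-1/j$. Along $m_j$ we have $a=0$ and $k\sim\Lambda_j^{-1/4}\tau^{-2/5}$, and (3.16) gives $V_m(1,1)/k\xrightarrow{P}2^{-3/2}$. Comparing the two limits yields $F(\alpha)\sim2^{-5/4}\alpha^{-1/4}$.

By convexity, $F'(\alpha)$ lies between the difference quotients over $[\alpha/\beta,\alpha]$ and $[\alpha,\beta\alpha]$ for every $\beta>1$. Letting $\alpha\to\infty$ and then $\beta\to1$ gives $-\alpha F'(\alpha)\sim F(\alpha)/4$, and so $\Psi\sim\frac34F$. Finally $F'<0$, since $F$ is convex, positive and tends to zero. This proves (a).

**viii Proof of (b), (c) and (d)**

Differentiate (3.15) or (3.16) at $t=1$, and use (a). In both cases

$$\frac{\mathcal R_m}{\tau^2k}\to\Theta>0 .$$

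With (3.13) this gives (3.3) in probability, and (3.2) supplies uniform integrability. If $\lambda=O(m^{-4/5})$, then $\mathcal R_m\asymp k^{-4}$, so $\|A\bar q-f\|_m^2=o(\mathcal R_m)$ by Lemma 4.2. This proves (b).

For (c) we use Stein's formula and its second order version (Stein, 1981; Bellec and Zhang, 2021, Theorem 2.1). For a Lipschitz map $\mathsf u:\mathbb R^m\to\mathbb R^m$, they state that $\varepsilon^\top\mathsf u(\varepsilon)-\operatorname{div}\mathsf u(\varepsilon)$ has mean zero and variance $\mathrm E|\mathsf u|^2+\mathrm E\operatorname{tr}\{(\nabla\mathsf u)^2\}$. Take $\mathsf u(\varepsilon)=\{\Pi(f+\sigma\varepsilon)-\Pi(f)\}/\sigma$. Then $\varepsilon^\top\mathsf u=N(\tilde u)$ and $|\mathsf u|^2=\|\tilde u\|^2$. By (2.4), $\operatorname{tr}\{(\nabla\mathsf u)^2\}\le\operatorname{div}\mathsf u=\widehat{\mathrm{df}}$. So (3.2) gives

$$\mathrm E\{N(\tilde u)-\widehat{\mathrm{df}}\}^2\le\mathrm E\|\tilde u\|^2+\mathrm EN(\tilde u)\le Ck .$$

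By (3.14), $\widehat{\mathrm{df}}/k\xrightarrow{P}\frac43\Theta$. With (3.13) this proves (3.4).

In (d) we have $\ell>0$. Use the identities $\frac53\Psi-F=\alpha|F'|$ and $\tau^{8/5}(gq_0^2)^{1/5}\alpha_m=\lambda q_0$. With (3.15), or with (3.16) and (a), they give

$$\frac\lambda{\tau^2k}\int_0^1q_0|F'(\alpha_m)|\,dx\to\frac53\Theta-\Phi(1,1)>0 .$$

Now (d) follows from (3.14). $\square$

## 4 Auxiliary results

The first lemma is a standard inequality of the type used by Mammen and van de Geer (1997). We include a proof because we need constants that do not depend on the design.

**Lemma 4.1.** *For any $Z_1,\dots,Z_m\in[0,1]$ there is a function $\zeta$ of $\varepsilon_1,\dots,\varepsilon_m$, with $\mathrm E\zeta^8$ bounded by an absolute constant, such that every $v$ with an absolutely continuous derivative satisfies*

$$\sqrt m\,|\langle\varepsilon,v\rangle_m|\le\zeta\,\|v\|_m^{3/4}\Big(\|v\|_m+\int_0^1|v''|\Big)^{1/4}.$$

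PROOF. Let $\mathcal G$ consist of the functions with $v(0)=v'(0)=0$ and $\int|v''|\le1$. Each is a difference of two convex 1-Lipschitz functions bounded by one. By Bronshtein (1976), the $\delta$-entropy of such convex functions in the supremum norm is at most $C\delta^{-1/2}$, so the same is true of $\mathcal G$.

For integers $j\ge1$ let $\xi_j$ be the supremum of $\sqrt m|\langle\varepsilon,v\rangle_m|$ over $\|v\|_m\le1$ and $\int|v''|\le j^2$. Split the vector of values of $v$ into its orthogonal projection on the affine functions and a remainder. The projections contribute at most $\sqrt2$ to $\mathrm E\xi_j$. The remainders have norm at most one and are images of elements of $j^2\mathcal G$ under an orthogonal projection. Their $\delta$-entropy is thus at most $Cj\delta^{-1/2}$. Dudley's entropy integral and Gaussian concentration (see Boucheron et al., 2013) give

$$\mathrm E\xi_j\le C\sqrt j,\qquad P\{\xi_j>\sqrt j(C+y)\}\le e^{-jy^2/2}.$$

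Hence $\zeta=\sqrt2\sup_j\xi_j/\sqrt j$ has bounded moments. For $\|v\|_m=1$ take $j=\lceil(1+\int|v''|)^{1/2}\rceil$. The general case follows by homogeneity. $\square$

**Lemma 4.2.** *Under (B1)–(B3), $\|A\bar q-f\|_m=o(k^{-2})$.*

PROOF. Let $\omega=q_0/p$ on $\mathcal I$. Fix a small $\delta>0$ and put $S=[-\delta,1+\delta]$. We build a competitor to $\bar w$ separately inside and outside $S$.

*Inside $S$.* Divide $S$ into intervals of equal length between $1/(2k)$ and $1/k$. On each, take the weights $\omega(X_j)$ and multiply them by the affine function of $X_j$ that makes their mass and first moment equal to those of $q_0$ on that interval. By (B2), these factors tend to one uniformly. Call the resulting measure $\mu^\circ$. Its contribution to the entropy tends to $\int_S\phi(\omega)p$. The function $A\mu^\circ-A(q_01_S)$ vanishes at the division points and has slope $o(1/k)$, so it is $o(k^{-2})$.

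*Outside $S$.* Put

$$\mathsf m_\delta(\mu)=\Big(\mu(-\infty,-\delta),\ \mu(1+\delta,\infty),\ \int_{x>1+\delta}x\,d\mu\Big).$$

Let $\mu'$ be any nonnegative measure on the points $X_j\notin S$ with $\mathsf m_\delta(\mu')=\mathsf m_\delta(q_0)$, and define $w$ by $\mu_w=\mu^\circ+\mu'$. Then $w$ is admissible. The function $A\mu_w-f$ is 1-Lipschitz on $\mathbb R$ and is $o(k^{-2})$ on $S$. For $z\in[0,1]$ and all $y$ we therefore have

$$|(A\mu_w-f)(z-y)|\le o(k^{-2})+y^2/\delta,\qquad|f(z+y)+f(z-y)-2f(z)|\le Cy^2 .$$

Integration against $K_h$ gives $\sup_{[0,1]}|Aq_w-f|=o(k^{-2})$, uniformly in $\mu'$. Since $\mathcal Q(\bar w)\le\mathcal Q(w)$,

$$\|A\bar q-f\|_m^2\le o(k^{-4})+\lambda\{\mathrm{Ent}(w)-\mathrm{Ent}(\bar w)\}.\tag{4.1}$$

Choose three compact intervals in $\mathcal I\setminus[0,1]$. One lies to the left of $0$. The other two lie to the right of $1$, on opposite sides of the conditional mean of $q_0$ on $(1,\infty)$. Consider weights that are constant on each of them and zero elsewhere. There is a fixed neighbourhood $\mathcal O$ of $\mathsf m_0(q_0)$ such that, for small $\delta$ and large $m$, each of its points is the value of $\mathsf m_\delta$ for such weights, bounded by a fixed constant. In particular we may take $\mathrm{Ent}(w)\le C$ in (4.1). This proves the lemma along subsequences with $\lambda k^4\to0$.

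*The case $\lambda k^4\to\ell>0$.* Now (4.1) gives $\mathrm{Ent}(\bar w)\le C$ and $\|A\bar q-f\|_m\to0$. As $|A\bar q-A\bar\mu|\le Ch$, the convex 1-Lipschitz functions $A\bar\mu$ converge to $f$ uniformly on $[0,1]$, and their derivatives converge on $(0,1)$. With $P_n$ the empirical measure of the $X_j$, the bound

$$\bar\mu(I)\log\{1/P_n(I)\}\le\mathrm{Ent}(\bar w)+\log2$$

excludes concentration of mass near $0$ and $1$. Hence the restriction of $\bar\mu$ to $[0,1]$ converges weakly to $q_01_{[0,1]}$, and $\limsup_m|\mathsf m_\delta(\bar\mu)-\mathsf m_\delta(q_0)|\to0$ as $\delta\to0$.

Fix $\theta\in(0,1)$. For small $\delta$ and large $m$, the point $\{\mathsf m_\delta(q_0)-(1-\theta)\mathsf m_\delta(\bar\mu)\}/\theta$ lies in $\mathcal O$. It thus equals $\mathsf m_\delta(\mu'')$ for a measure $\mu''$ with bounded weights as above. Take

$$\mu'=(1-\theta)\bar\mu|_{S^c}+\theta\mu''.$$

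As $\phi$ is convex and nonnegative, the entropy contribution of the points outside $S$ exceeds that for $\bar w$ by at most $C\theta$. For $X_j\in[0,1]$ we have

$$\phi(\bar w_j)\ge\phi(\omega(X_j))+\{\bar w_j-\omega(X_j)\}\log\omega(X_j).$$

By the weak convergence, these points contribute at least $\int_0^1\phi(\omega)p-o(1)$ to $\mathrm{Ent}(\bar w)$. Therefore $\limsup_m\{\mathrm{Ent}(w)-\mathrm{Ent}(\bar w)\}\le C(\theta+\delta)$. Insert this in (4.1), and let $\delta\to0$ and then $\theta\to0$. $\square$

The last lemma uses the notation of steps i and ii.

**Lemma 4.3.** *Under (B1)–(B3) there is a sequence $\eta_m\to0$ such that all but $o(k)$ cells $I_c$ are regular, meaning that*

$$\big|\bar\nu(I)-q_0(c/k)|I|\big|+\Big|\int_I\bar r-q_0(c/k)|I|\Big|\le\eta_m\quad\text{for all intervals }I\subset I_c .$$

PROOF. Put $e(z)=k^2(A\bar q-f)(z/k)$. Lemma 4.2 gives $\|e\|^2=o(k)$. Let $\Gamma_1$ and $\Gamma_2$ be the distribution functions of $\bar\nu$ and of $\bar r\,dz$. Since $\bar\nu$ has mass $k$,

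$$\int|\Gamma_1-\Gamma_2|\le k\cdot kh\int|y|K(y)\,dy=o(k).$$

By Markov's inequality there is $\eta_m'\to0$ such that, for all but $o(k)$ indices $c\in\{1,\dots,k-2\}$, both $\int e^2d\gamma_m$ and $\int|\Gamma_1-\Gamma_2|$ over $[c-1,c+2]$ are at most $\eta_m'$. By compactness, it suffices to prove convergence along any sequence of such indices with $c/k\to x$.

The convex functions

$$z\mapsto k^2\{A\bar q((c+z)/k)-f(c/k)-f'(c/k)z/k\}$$

equal $q_0(x)z^2/2+e(c+z)+o(1)$ on $[-1,2]$. By (B2), every subinterval contains points at which $e(c+z)\to0$. By convexity, these functions and their derivatives converge locally uniformly on $(-1,2)$. The derivatives equal $\Gamma_2(c+z)$ plus a constant, so $\Gamma_2(c+z)-\Gamma_2(c)\to q_0(x)z$ locally uniformly. The monotone functions $\Gamma_1(c+z)-\Gamma_2(c)$ have the same limit locally in $L^1$. As the limit is continuous, they too converge locally uniformly. $\square$

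## 5 Conclusions

For $\lambda\le1$, the squared random error of the BMH price curve is at most of order $\min(m^{-4/5},m^{-1}\lambda^{-1/4})$ for all designs on a bounded strike range. Under (B1)–(B3) this order is attained, and the error is asymptotically equal both to $\mathcal R_m$ and to the observable quantity $\frac34\sigma^2\widehat{\mathrm{df}}/m$.

The function $F$ is given by a variational formula, and we have no closed form for it. Like the theorem of BMH, our results concern the random error. They describe the total pricing error when $\lambda=O(m^{-4/5})$, while for larger $\lambda$ the bias has to be added. Bandwidths of order $1/k$ or larger are covered by Theorem 3.1 only, and their exact error is left open.

## References

Aït-Sahalia, Y. and Lo, A. W. (2000). Nonparametric risk management and implied risk aversion. *Journal of Econometrics* 94, 9-51.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46, 745-780.

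Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864-1903.

Belomestny, D., Ma, S. and Härdle, W. K. (2014). Pricing kernel modeling. Manuscript, December 29, 2014.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Breeden, D. T. and Litzenberger, R. H. (1978). Prices of state-contingent claims implicit in option prices. *Journal of Business* 51, 621-651.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 393-398.

Buchen, P. W. and Kelly, M. (1996). The maximum entropy distribution of an asset inferred from option prices. *Journal of Financial and Quantitative Analysis* 31, 143-159.

Dal Maso, G. and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik* 368, 28-42.

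Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability* 16; arXiv:1011.0028.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics* 29, 1653-1698.

Guntuboyina, A. and Sen, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probability Theory and Related Fields* 163, 379-411.

Kargin, V. (2003). Consistent estimation of pricing kernels from noisy price data. arXiv:math/0310223.

King-Roskamp, M., Rioux, G., Choksi, R. and Hoheisel, T. (2026). On the computational and statistical efficiency of the empirical maximum entropy on the mean method. arXiv:2608.27705.

Koltchinskii, V. (2009). Sparse recovery in convex hulls via entropy penalization. *Annals of Statistics* 37, 1332-1359.

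Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25, 387-413.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28, 1083-1104.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* 12, 898-916.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135-1151.

Stutzer, M. (1996). A simple nonparametric approach to derivative security valuation. *Journal of Finance* 51, 1633-1652.
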